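\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fi}{F^{\rm in}}
\newcommand{\Fo}{F^{\rm out}}
\newcommand{\unif}{\operatorname{unif}}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for Repeated Private Information Retrieval with Partially Known Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user prefetches $M$ of $K$ messages from $N$ replicated, non-colluding databases, each of which knows the part that it supplied. Wei, Banawan and Ulukus showed that one private retrieval then costs $D_0=1+\frac1N+\cdots+\frac{1}{N^{K-M-1}}$ messages if the rest of the cache must stay secret. We ask what this secret is worth to a user who is willing to spend it. The cache stays fixed for $r$ zero-error retrievals, the demands are arbitrary, and only the demand sequence must be private. For all $N\ge2$, $1\le M<K$ and every division of the prefetching, we show that the optimal total download is $rD_0-\Theta(\sqrt r)$. For fixed $N$ and $M$, the coefficient of $\sqrt r$ has order $\sqrt{N^{-K}\ln K}$. Both results hold under perfect privacy. If an arbitrarily small fixed total leakage is allowed and $N$ divides $M$, the best coefficient is asymptotic to $\frac{1}{N-1}\sqrt{2M\ln K/N^{K-M-1}}$ as $K\to\infty$, and uniform prefetching attains it. This is $\sqrt{1-1/N}$ times the coefficient for a cache filled externally. In this regime, therefore, using the same databases for prefetching and retrieval does cause a loss, which appears at second order.
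\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor et al.~\cite{Chor}, a user downloads one of $K$ messages from $N$ non-communicating databases and hides its index from each of them. Sun and Jafar \cite{SJ} proved that the least download per desired symbol is $1+\frac1N+\cdots+\frac1{N^{K-1}}$. Tian, Sun and Chen \cite{TSC} attained this cost with messages of $N-1$ symbols, by occasionally asking a database for nothing.

A cache lowers the cost by an amount that depends on what the databases know about it and on what they may learn. Reference \cite{Tandon} treats a fully known cache. Kadhe et al.~\cite{Kadhe} treat an unknown cache of $M$ whole messages under two requirements: privacy of the demand alone, and joint privacy of the demand and the cache. Under the second requirement, Chen, Wang and Jafar \cite{CWJ} found the optimal cost
\begin{align}\label{D0}
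D_0=1+\frac1N+\cdots+\frac1{N^{K-M-1}}.
\end{align}
Wei, Banawan and Ulukus \cite{WBU} let the user fill the cache from the same databases that it later queries, so that each database knows a part of the cache. They proved that the cost is still $D_0$, however the prefetching is divided. When only the demand is private, a single retrieval can cost less than $D_0$ \cite{Kadhe,WHS}.

A natural reason to keep the cache private is to use it again. A query in \cite{Kadhe,WHS} reveals a relation between the demand and the cache, and two such queries can reveal a relation between two demands. Accordingly, the single-database model of \cite{HS} requires reusable side information to be private. Reference \cite{Kazemi} studies successive retrievals from one database by a user who keeps its earlier downloads. For several databases, a fixed cache and jointly private demands, the best previous method that we know is to run the scheme of \cite{CWJ,WBU} in every round, at a total cost of $rD_0$ for $r$ rounds.

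This leaves two questions. Does reuse really force the user to keep the cache secret? If the secret can instead be spent, is it still true that nothing is lost by prefetching from the queried databases?

We show that the secret is worth $\Theta(\sqrt r)$ messages over $r$ rounds. Thus $D_0$ is the long-run cost even with no privacy constraint on the cache. However, the total saving is unbounded, although the secret is only a finite set of indices and privacy is perfect. For large $K$ we find the order of the coefficient of $\sqrt r$ under perfect privacy. Under arbitrarily small total leakage, we find its exact asymptotics for uniform and for external prefetching, and the two differ by the factor $\sqrt{1-1/N}$.

Square-root laws of a similar kind govern the value of a secret in repeated games \cite{AM,MZ} and the throughput of covert communication \cite{BGT}. Our converse combines the basic inequality of \cite{SJ} with a selection-bias bound of the type in \cite{RZ}. Our schemes use the answers of \cite{TSC}. Two of them obtain perfect privacy by correlating the queries across rounds. The third favors direct downloads, as leaky PIR schemes do \cite{Samy,Lin,HB}, and uses the cache to conceal this bias.

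\section{System Model}

There are $N\ge2$ non-colluding databases. Each stores $K$ independent messages $W_1,\dots,W_K$, each consisting of $L$ uniform symbols. The user caches $M$ whole messages, $1\le M<K$, with index set $\HH$. A subset $\HH_n\subseteq\HH$ of size $m_n$ is prefetched from database $n$ and is known to it. The sets $\HH_n$ are disjoint, and $(\HH,\HH_1,\dots,\HH_N)$ is uniform given the public vector $\mathbf m=(m_1,\dots,m_N)$.

We allow $\sum_n m_n\le M$, the remaining messages coming from an external source. Thus $\sum_n m_n=M$ is the prefetching of \cite{WBU}, and $\mathbf m=\mathbf 0$ is that of \cite{CWJ}. We write
\begin{align}
h_n=M-m_n,\qquad k=K-M,\qquad p=N^{-k},\qquad\text{so that}\quad D_0=\frac{N-Np}{N-1}.
\end{align}

The retrieval phase has $r$ rounds, with $r$ known in advance. The demands $\theta_1,\dots,\theta_r\in[K]$ are chosen independently of the cache and of the messages. They may repeat and they may lie in $\HH$. We call round $t$ a \emph{hit} if $\theta_t\in\HH$, and a \emph{miss} otherwise.

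In round $t$ the user sends a query $Q_{n,t}$ to database $n$. The queries depend on $\theta_{1:t}$, the cached indices and private randomness, but not on the message contents. The answer $A^q$ to a query $q$ is an arbitrary function of the messages. A query may repeat earlier queries, so this covers databases with memory.

The cache never changes, and the user carries no other message content between rounds. Given its indices and randomness, the user must recover $W_{\theta_t}$ without error from $W_\HH$ and the answers of round $t$.

The view of database $n$ is $V_n=(\HH_n,Q_{n,1},\dots,Q_{n,r})$. A scheme has \emph{total leakage at most $\epsilon$} if, for every distribution of the demand sequence,
\begin{align}\label{privacy}
I(\theta_{1:r};V_n)\le\epsilon\ \text{ nats},\qquad n\in[N].
\end{align}
The budget $\epsilon$ covers all $r$ rounds together. The case $\epsilon=0$ is \emph{perfect privacy}: the law of $V_n$ is the same for all demand sequences. Nothing is required about the privacy of $\HH$.

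The download of a scheme is $\frac1L\E\sum_{n,t}\ell(Q_{n,t})$, maximized over demand sequences, where $\ell(q)=H(A^q)$ in symbols. Let $D_r^*$ be its infimum over all $L$ and all schemes satisfying \eqref{privacy}. We study the saving and its coefficients,
\begin{align}
\Delta_r=rD_0-D_r^*,\qquad \underline c=\liminf_{r\to\infty}\frac{\Delta_r}{\sqrt r},\qquad \overline c=\limsup_{r\to\infty}\frac{\Delta_r}{\sqrt r}.
\end{align}

\section{Main Results}

\begin{theorem}\label{thm1}
For all $N\ge2$, $1\le M<K$, every $\mathbf m$ and every fixed $\epsilon\ge0$,
\begin{align}
\frac{\sqrt{p(1-p)}}{\sqrt{2\pi}\,(N-1)(k+1)}\le\underline c\le\overline c<\infty.
\end{align}
In particular, $D_r^*=rD_0-\Theta(\sqrt r)$.
\end{theorem}

The next theorem describes the coefficient for a large library. The limit in $r$ is taken before the limit in $K$.

\begin{theorem}\label{thm2}
Fix $N\ge2$, $M\ge1$, $\mathbf m$ and $\epsilon\ge0$, and let $\omega_K=\sqrt{2p\ln K/(N-1)^3}$. As $K\to\infty$,
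\begin{align}
\overline c&\le(1+o(1))\,\omega_K\sqrt{N\textstyle\sum_n h_n}, \label{upper}\\
\underline c&\ge\frac{\sqrt{p\ln K}}{3(N-1)\,N!}&&\text{for all large $K$,}\label{lowerperfect}\\
\underline c&\ge(1-o(1))\,\omega_K\textstyle\sum_n\sqrt{h_n}&&\text{if $\epsilon>0$.}\label{lowersharp}
\end{align}
Hence $\underline c$ and $\overline c$ are $\Theta(\sqrt{N^{-K}\ln K})$, even under perfect privacy. If $\epsilon>0$ and $h_1=\dots=h_N=h$, both are asymptotic to $N\sqrt h\,\omega_K$.
\end{theorem}

The upper bounds are proved in Section~\ref{converse} and the lower bounds in Section~\ref{achievability}. All of our schemes are linear, work over any finite field, and use $L=N-1$.

\begin{remark}
Theorem~\ref{thm1} gives $D_r^*/r\to D_0$. The capacity $1/D_0$, derived in \cite{CWJ,WBU} under a privacy constraint on the cache, is therefore also the long-run capacity without that constraint.
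\end{remark}

\begin{remark}
If the whole cache comes from the databases, then $\sum_n h_n=(N-1)M$, so \eqref{upper} does not depend on $\mathbf m$. For $\epsilon>0$ and $N\mid M$, uniform prefetching meets this bound and is asymptotically optimal, with coefficient
\begin{align}\label{uniform}
(1+o(1))\,\frac1{N-1}\sqrt{\frac{2M\ln K}{N^{K-M-1}}}.
\end{align}
External prefetching has $h=M$, and its coefficient is asymptotically $\sqrt{N/(N-1)}$ times \eqref{uniform}. The no-loss conclusion of \cite{WBU} thus holds at first order but, in this regime, fails at second order.
\end{remark}

\begin{remark}\label{refresh}
Since $\Delta_r$ is unbounded, it eventually pays for the cache itself. Let the user prefetch a new independent cache every $r$ rounds and run a perfectly private scheme in each period. Privacy remains perfect. With all prefetching traffic counted, the cost per retrieval can be made arbitrarily close to $D_0-(\Delta_r-M)/r$, which is strictly below $D_0$ for large $r$.
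\end{remark}

\section{Converse Proof}\label{converse}

Fix a scheme whose download is $rD_0-\Delta$. We may assume $\Delta\ge0$. Let the demands be i.i.d.~uniform on $[K]$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ with $N,K,\epsilon$ fixed, and are uniform over schemes and over $L$.

For a query $q$ and a set $S\subseteq[K]$, define
\begin{align}
f_q(S)=1-\frac{N-1}{L}H(A^q|W_S).
\end{align}
We have $f_q([K])=1$, and for $j\notin S$,
\begin{align}\label{increment}
f_q(S\cup\{j\})-f_q(S)=\frac{N-1}{L}\big(L-H(W_j|A^q,W_S)\big).
\end{align}
This increment lies in $[0,N-1]$ and is nondecreasing in $S$. In particular, every function built from $f_q$ below is bounded in terms of $N$ and $K$.

Let $\mathcal H$ be a possible value of $\HH$, and let $U=[K]\setminus\mathcal H$. Let $F_s(q)$ be the average of $f_q(\mathcal H\cup S)$ over the $s$-subsets $S$ of $U$. For $j\in U$, let $\Fi_s(q,j)$ and $\Fo_s(q,j)$ be the averages over those subsets that contain $j$ and that avoid $j$, respectively. Each has mean $F_s(q)$ over $j\in U$. Also $\Fo_0=F_0$ and $\Fi_k=1$. Define
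\begin{align}
\psi(q,j)&=\sum_{s=1}^{k-1}N^{-s}\big(\Fi_s(q,j)-\Fo_s(q,j)\big),&& j\in U,\\
\xi(q,j)&=F_0(q)+\frac Kk\mathbf 1\{j\in U\}\big(\psi(q,j)-F_0(q)\big),&& j\in[K].
\end{align}
Then $\psi$ has mean zero over $j\in U$, and $\xi$ has mean zero over $j\in[K]$.

Inside expectations, these functions are evaluated at the true cache $\mathcal H=\HH$. We drop the round index and write $\langle X\rangle=\frac1r\sum_t\E X_t$ and $\langle X\rangle_{\rm miss}=\frac Kk\langle X\,\mathbf 1\{\theta\notin\HH\}\rangle$. The latter is the average conditioned on a miss.

\begin{lemma}[Saving as a correlation]\label{lem1}
In a miss round, define for $1\le s\le k$
\begin{align}
d_s=\sum_n\Fi_s(Q_n,\theta)-N\sum_n\Fo_{s-1}(Q_n,\theta).
\end{align}
Then $d_s\ge0$, and $\Fi_1(Q_n,\theta)\ge-d_1$ for every $n$. Moreover,
\begin{align}\label{key}
\frac{(N-1)\Delta}{r}+\sum_{s=1}^kN^{-s}\langle d_s\rangle_{\rm miss}\le\sum_n\langle\xi(Q_n,\theta)\rangle.
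\end{align}
\end{lemma}

Under the constraint of \cite{WBU}, each query is independent of the demand given $\HH$. The right side of \eqref{key} then vanishes, and $\Delta\le0$ follows. In our model it need not vanish.

\begin{Proof}
Condition on the user's indices and randomness, so that the queries are fixed, and denote the answers by $A_1,\dots,A_N$. For $S\supseteq\HH$ with $\theta\notin S$ and any $n'$, decodability gives
\begin{align}
\sum_nH(A_n|W_S)\ge H(A_{1:N}|W_S)=L+H(A_{1:N}|W_S,W_\theta)\ge L+H(A_{n'}|W_S,W_\theta).
\end{align}
Equivalently, $\sum_nf_{Q_n}(S)\le f_{Q_{n'}}(S\cup\{\theta\})$. Averaging over $S$, we obtain
\begin{align}\label{step}
\sum_n\Fo_{s-1}(Q_n,\theta)\le\Fi_s(Q_{n'},\theta).
\end{align}
Summing over $n'$ gives $d_s\ge0$.

Let $\Sigma=\sum_nF_0(Q_n)$. Monotonicity of $f_q$ gives $\Sigma\le\sum_n\Fi_1(Q_n,\theta)=N\Sigma+d_1$, so $\Sigma\ge-d_1$. By \eqref{step}, $\Fi_1(Q_n,\theta)\ge\Sigma\ge-d_1$.

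Next, the definitions give, in a miss round,
\begin{align}
\sum_{s=1}^kN^{-s}d_s=Np+\sum_n\big(\psi(Q_n,\theta)-F_0(Q_n)\big).
\end{align}
Hence $\sum_n\langle\xi(Q_n,\theta)\rangle=\sum_n\langle F_0(Q_n)\rangle-Np+\sum_sN^{-s}\langle d_s\rangle_{\rm miss}$. Finally, $\ell(q)/L\ge(1-F_0(q))/(N-1)$ implies $(N-1)\Delta/r\le\sum_n\langle F_0(Q_n)\rangle-Np$. This proves \eqref{key}.
\end{Proof}

\begin{lemma}[Decoupling lemma]\label{lem2}
For each $\mathcal H$, let $\varphi_{\mathcal H}(q,j)$ have mean zero over $j\in[K]$, and let $|\varphi_{\mathcal H}|\le C$ with $C$ depending only on $N,K$. Put
\begin{align}
B_n=\ln\binom{K-m_n}{h_n}+\epsilon,\qquad v_{\mathcal H}(q)=\frac1K\sum_{j=1}^K\varphi_{\mathcal H}(q,j)^2,\qquad v=\langle v_\HH(Q_n)\rangle.
\end{align}
Then $\sqrt r\,\langle\varphi_\HH(Q_n,\theta)\rangle\le\sqrt{2B_nv}+o(1)$.
\end{lemma}

Partial knowledge enters through $B_n$, which counts only the caches that contain $\HH_n$. The argument follows the selection-bias bounds of \cite{RZ}, with the variance evaluated at the true cache.

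\begin{Proof}
Let $0<\lambda\le1/C$, and define
\begin{align}
Z_{\mathcal H}=\sum_{t=1}^r\Big(\lambda\varphi_{\mathcal H}(Q_{n,t},\theta_t)-\frac{\lambda^2}2v_{\mathcal H}(Q_{n,t})-\lambda^3C^3\Big).
\end{align}
We use $e^x\le1+x+x^2/2+|x|^3$ for $|x|\le1$. It shows that, under the product of the laws of $V_n$ and $\theta_{1:r}$, we have $\E[e^{Z_{\mathcal H}}|V_n]\le1$. The sum $\sum_{\mathcal H\supseteq\HH_n}e^{Z_{\mathcal H}}$ is a function of $(V_n,\theta_{1:r})$. The inequality $\E_P\ln X\le D(P\|P')+\ln\E_{P'}X$ therefore gives, under the true law,
\begin{align}
\E Z_\HH\le\E\ln\sum_{\mathcal H\supseteq\HH_n}e^{Z_{\mathcal H}}\le I(\theta_{1:r};V_n)+\ln\binom{K-m_n}{h_n}\le B_n.
\end{align}
Thus $\langle\varphi_\HH(Q_n,\theta)\rangle\le\frac{B_n}{\lambda r}+\frac{\lambda v}2+\lambda^2C^3$. The claim follows on choosing $\lambda^2=\frac{2(B_n+r^{-1/4})}{r(v+r^{-1/4})}$, which is $O(r^{-3/4})$.
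\end{Proof}

By Lemma~\ref{lem2}, the right side of \eqref{key} is $O(r^{-1/2})$. All terms on its left side are nonnegative, so
\begin{align}\label{coarse}
\Delta=O(\sqrt r),\qquad\langle d_s\rangle_{\rm miss}=o(1),\quad 1\le s\le k.
\end{align}
This proves $\overline c<\infty$ in Theorem~\ref{thm1}. The second part of \eqref{coarse} says that every step \eqref{step} is almost tight, and we now use this to control the variance.

\begin{lemma}[Variance bound]\label{lem3}
Let $v_n$ be the value of $v$ in Lemma~\ref{lem2} for $\varphi=\xi$ and database $n$. Then
\begin{align}
\frac1N\sum_nv_n\le p\Big(\frac Kk\kappa_k^2+\frac{2N^2M}k\Big)+o(1),
\end{align}
where
\begin{align}
\kappa_k=\sum_{s=1}^{k-1}\frac{k\,N^{-s}}{k-s}\Big(\sqrt{N-1}+\sqrt{sN^s/k}\Big).
\end{align}
\end{lemma}

\begin{Proof}
For a bounded function $\phi(q,j)$ defined for $j\in U$, let
\begin{align}
[\phi]=\frac1N\sum_n\Big\langle\frac1k\sum_{j\notin\HH}\phi(Q_n,j)\Big\rangle,\qquad\|\phi\|=[\phi^2]^{1/2}.
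\end{align}
Apply Lemma~\ref{lem2} to $\pm\big(\frac Kk\mathbf 1\{j\in U\}\phi(q,j)-\frac1k\sum_{i\in U}\phi(q,i)\big)$. This gives
\begin{align}
\frac1N\sum_n\langle\phi(Q_n,\theta)\rangle_{\rm miss}=[\phi]+o(1).
\end{align}
Together with \eqref{coarse}, it yields $[F_s]=N[F_{s-1}]+o(1)$. Using $F_k=1$ and the bound $\Fi_1\ge-d_1$ of Lemma~\ref{lem1}, we obtain
\begin{align}\label{means}
[F_s]=N^sp+o(1)\quad(0\le s\le k),\qquad[(\Fi_1)^-]=o(1),
\end{align}
where $x^\pm=\max(\pm x,0)$.

We first treat $s=1$. We have $0\le(\Fi_1)^+-F_0^+\le1$, and $F_0^+$ does not depend on $j$. Since the mean minimizes the mean squared deviation,
\begin{align}\label{level1}
\|\Fi_1-F_1\|^2\le\|\Fi_1-F_0^+\|^2\le[(\Fi_1)^+-F_0^+]+o(1)\le(N-1)p+o(1).
\end{align}

For larger $s$, add the elements of $U\setminus\{j\}$ to $\mathcal H\cup\{j\}$ in a uniformly random order. By \eqref{increment}, the sequence $s\mapsto\Fi_s(q,j)$ is nondecreasing and convex, and it ends at $1$. Hence, for $1\le s<k$,
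\begin{align}
0\le\Fi_s-\Fi_1\le\frac{s-1}{k-1}(1-\Fi_1)\le\frac sk\big(1+(\Fi_1)^-\big).
\end{align}
By \eqref{means}, it follows that $\|\Fi_s-\Fi_1\|^2\le\frac skN^sp+o(1)$. Centering in $j$ does not increase the norm, so \eqref{level1} gives
\begin{align}
\|\Fi_s-F_s\|\le\sqrt p\,\Big(\sqrt{N-1}+\sqrt{sN^s/k}\Big)+o(1).
\end{align}
The identity $F_s=\frac sk\Fi_s+\frac{k-s}k\Fo_s$ gives $\Fi_s-\Fo_s=\frac k{k-s}(\Fi_s-F_s)$. Therefore $\|\psi\|\le\kappa_k\sqrt p+o(1)$.

Next, $\Fi_1\le1$ and $0\le\Fi_1-F_0\le N-1$. By \eqref{means},
\begin{align}
\|F_0\|^2\le2\|\Fi_1\|^2+2\|\Fi_1-F_0\|^2\le2Np+2(N-1)^2p+o(1)\le2N^2p+o(1).
\end{align}
Finally, $\xi=\frac Kk\psi-\frac MkF_0$ on $U$, and $\xi=F_0$ off $U$. As $\psi$ has mean zero on $U$, we get $\frac1N\sum_nv_n=\frac Kk\|\psi\|^2+\frac Mk\|F_0\|^2$, which completes the proof.
\end{Proof}

The three lemmas and the Cauchy--Schwarz inequality give, for every $K$,
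\begin{align}\label{finiteK}
\overline c\le\frac1{N-1}\sqrt{2Np\Big(\frac Kk\kappa_k^2+\frac{2N^2M}k\Big)\sum_nB_n}.
\end{align}
Since $\frac k{k-s}\le s+1$, dominated convergence gives $\kappa_k\to(N-1)^{-1/2}$ as $K\to\infty$. Also $B_n\le h_n\ln K+\epsilon$ and $\sum_nh_n>0$. Thus \eqref{finiteK} implies \eqref{upper}.

\section{Achievability Proof}\label{achievability}

We use the answers of \cite{TSC}; see \cite{EH} for their use with private side information. Message $i$ consists of the symbols $W_i(1),\dots,W_i(N-1)$, and we set $W_i(0)=0$. A query is a vector $q\in\Z_N^K$. Its answer is the single symbol $\sum_iW_i(q_i)$ if $q\ne0$, and is empty if $q=0$. We write $e_i$ for the $i$th unit vector.

Suppose that, in a miss round, the $N$ queries agree outside $\HH\cup\{\theta\}$ and have distinct entries at $\theta$. After removing the cached terms, the user holds $W_\theta(a)+X$ for every $a\in\Z_N$, with a common interference $X$. It can therefore decode. All of our schemes have this form, and their saving is
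\begin{align}\label{saving}
\frac{\E[\text{number of zero queries}]-rNp}{N-1}.
\end{align}
The task is to make zero queries more frequent without exposing the demands.

\subsection{Motivating Example: $N=2$, $K=3$, $M=1$}

Denote the messages by $a,b,c$, and let message $J$ be prefetched from database 1. In round $t$ the user takes $u_t\in\{100,010,001,111\}$. It sends $u_t$ to database 1 with coordinate $J$ set to zero, and it sends $u_t+e_{\theta_t}$ to database 2. Table~\ref{table} lists the answers. As in offline/online PIR \cite{CK}, the view of database 1 does not involve the demands.

\begin{table}[h]
\caption{Answers when $c$ is cached. A dash denotes an empty answer.}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$u_t$ & DB1 & DB2, $\theta_t=1$ & DB2, $\theta_t=2$ & DB2, $\theta_t=3$\\\hline
$100$ & $a$ & -- & $a+b$ & $a+c$\\\hline
$010$ & $b$ & $a+b$ & -- & $b+c$\\\hline
$001$ & -- & $a+c$ & $b+c$ & --\\\hline
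$111$ & $a+b$ & $b+c$ & $a+c$ & $a+b$\\\hline
\end{tabular}
\label{table}
\end{table}

If $u_1,\dots,u_r$ are i.i.d.~uniform, database 2 sees i.i.d.~uniform even-weight vectors for every demand sequence. This does not require $u_{1:r}$ to be independent of $J$. Let $Y_j$ count the rounds with $u_t=e_j$, and couple $J$ to be a maximizer of $Y_j$, with ties broken uniformly. Then $J$ is uniform, so the user can draw $u_{1:r}$ from its conditional law given $J$.

Privacy is perfect, and the saving over $rD_0=\frac32r$ is $\E\max_jY_j-\frac r4\sim\frac3{4\sqrt\pi}\sqrt r$. For $r=6$ we have $\E\max_jY_j=10506/4096$, and the saving exceeds $1.06$ messages. It already pays for the prefetched message, as in Remark~\ref{refresh}.

\subsection{A Perfectly Private Scheme for All Parameters}\label{general}

Here and in Section~\ref{large}, the user selects one cached index $J$, uniformly among those from one fixed source, and announces the other $M-1$. Number the databases so that only database 1 can have supplied $J$. Relabel the unannounced indices as $[b]$ in increasing order, where $b=k+1$. For databases $2,\dots,N$, the index $J$ is uniform on $[b]$. A demand for an announced message is served from the cache and replaced by the dummy demand $1$. Queries are supported on $[b]$. Let
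\begin{align}
G_c=\Big\{v\in\Z_N^b:\sum_iv_i=c\Big\},\qquad|G_c|=1/p.
\end{align}

\begin{enumerate}
\item \textit{Reference law.} The rounds are independent. If $\theta_t\ne J$, draw $z_t$ uniformly from $G_0$ and set $Q_{n,t}=z_t+(n-1)(e_{\theta_t}-e_J)$. If $\theta_t=J$, draw the $N$ queries independently and uniformly from $G_0$.

\item \textit{Decomposition by demand.} Let $S$ be the number of zero queries to database 2, and let $g=\mathbf 1\{S>rp\}$. Under the reference law, $S$ is binomial with parameters $(r,p)$. Under this law, define
\begin{align}
g_j=\E\big[g\,\big|\,(Q_{2,t})_{t:\theta_t\le j}\big],\qquad0\le j\le b.
\end{align}
These functions do not depend on $J$. We have $g_0=\E g$ and $g_b=g$.

\item \textit{Actual law.} Given $J$, the queries have density $1+g_J-g_{J-1}$ with respect to the reference law.
\end{enumerate}

The density is nonnegative, because $0\le g_j\le1$. Under the reference law, the queries to database 2 in the rounds with $\theta_t=J$ are independent of all other queries. Integrating them out turns $g_J$ into $g_{J-1}$. Hence the density integrates to one, and for each $J$ all other queries keep their joint reference law. This proves decodability, and privacy against every database $n\ne2$.

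Database 2 sees the density
\begin{align}
\frac1b\sum_{J=1}^b(1+g_J-g_{J-1})=1+\frac{g-\E g}b
\end{align}
with respect to i.i.d.~uniform queries. This does not depend on the demands.

The scheme is also causal. Integrating out the rounds after $t$ replaces $g_j$ by the conditional expectation of $g$ given $(Q_{2,\tau})_{\tau\le t,\,\theta_\tau\le j}$. So the law of the first $t$ rounds depends only on $J$ and $\theta_{1:t}$, and the user can sample round by round.

By \eqref{saving}, with expectations under the reference law,
\begin{align}
\Delta_r\ge\frac{\E[S(g-\E g)]}{(N-1)b}=\frac{\E(S-rp)^+}{(N-1)b}\sim\frac{\sqrt{rp(1-p)}}{\sqrt{2\pi}\,(N-1)(k+1)}.
\end{align}
This completes the proof of Theorem~\ref{thm1}.

\subsection{A Perfectly Private Scheme of Optimal Order in $K$}\label{large}

Draw $z_1,\dots,z_r$ i.i.d.~uniformly from $G_0$, and let $Y(v)=|\{t:z_t=v\}|$. Then draw $(X,J)\in G_0\times[b]$ from a law $\nu$ that depends on $z_{1:r}$, and send
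\begin{align}\label{shift}
Q_{n,t}=z_t-X+(n-1)(e_{\theta_t}-e_J).
\end{align}
Database 1 receives $Y(X)$ zero queries. We want $Y(X)$ to be large while each of the other databases sees no bias.

\begin{lemma}[Balanced selection]\label{lem4}
If $b$ is large in terms of $N$, and $r$ is large in terms of $b$ and $N$, then $\nu$ can be chosen so that:
\begin{enumerate}
\item[(i)] given $z_{1:r}$, the vector $X+ae_J$ is uniform on $G_a$ for each $a\ne0$;
\item[(ii)] $J$ is marginally uniform;
\item[(iii)] $\E Y(X)\ge rp+\big(\frac{\sqrt{\ln b}}{2\,N!}-2\big)\sqrt{rp}$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Call $v\in G_0$ \emph{heavy} if $Y(v)\ge rp+\sqrt{rp\ln b}$, and let $\rho$ be the probability of this event. By the central limit theorem, $\rho\ge b^{-2/3}$ for $b$ and $r$ as stated.

For $c\ne0$, call $u\in G_c$ \emph{overloaded} if more than $2\rho b$ of the $b$ points $u-ce_j$ are heavy. Increasing functions of distinct multinomial counts are negatively associated, and Chernoff bounds apply to their sums \cite{DR}. So $u$ is overloaded with probability at most $e^{-\rho b/3}$.

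\emph{Keep} a heavy point $v$ if none of the points $v+ce_j$, with $c\ne0$ and $j\in[b]$, is overloaded. Each point is kept with probability at least $\rho-Nbe^{-\rho b/3}\ge\rho/2$. Let $\alpha$ be the measure with mass $p/\rho$ at each kept point. Its expected total mass is at least $1/2$. For every $z_{1:r}$,
\begin{align}\label{spread}
\frac1b\sum_{j=1}^b\alpha(u-ce_j)\le2p,\qquad c\ne0,\ u\in G_c.
\end{align}
Indeed, the sum is zero if $u$ is overloaded, and otherwise it has at most $2\rho b$ nonzero terms.

For a permutation $\pi$ of $\Z_N$, let $\sigma_\pi$ be the image of $\alpha\otimes\unif([b]^N)$ under
\begin{align}
(x,j_0,\dots,j_{N-1})\longmapsto\Big(x+\sum_{a\in\Z_N}(a-\pi(a))e_{j_a},\ j_0\Big)\in G_0\times[b].
\end{align}
If $\pi$ is not the identity, it moves some $a\ne0$. Fixing all indices except $j_a$ and applying \eqref{spread}, we get $\sigma_\pi\le2\unif(G_0\times[b])$ pointwise. Define
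\begin{align}
\nu=\unif(G_0\times[b])+\frac1{N!}\sum_\pi\operatorname{sgn}(\pi)\,\sigma_\pi.
\end{align}
There are $N!/2$ odd permutations, so $\nu\ge0$.

Fix $a\ne0$ and apply the map $(v,j)\mapsto v+ae_j$ to $\sigma_\pi$. The coefficients of $e_{j_0}$ and $e_{j_a}$ become $a-\pi(0)$ and $a-\pi(a)$. Exchanging the values $\pi(0)$ and $\pi(a)$ exchanges these coefficients. This leaves the image measure unchanged and reverses the sign of $\pi$. Thus the signed sum has image zero. It follows that $\nu$ has total mass one and that (i) holds.

The construction is symmetric under permutations of $[b]$, which gives (ii).

For (iii), integrate $Y-rp$ against each part of $\nu$. The uniform part gives zero. The measure $\sigma_{\rm id}$ gives at least $\frac12\sqrt{rp\ln b}$ in expectation. Each other $\sigma_\pi$ gives at most $2\E|Y(0)-rp|\le2\sqrt{rp}$ in expected absolute value. Adding these with weights $1/N!$ proves (iii).
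\end{Proof}

By (ii), the user can draw $(z_{1:r},X)$ given its actual index $J$, before seeing any demand. The view of database 1 does not involve the demands.

For $n\ge2$ and $a=n-1$, \eqref{shift} reads $Q_{n,t}=z_t-(X+ae_J)+ae_{\theta_t}$. By (i), $X+ae_J$ is independent of $z_{1:r}$. Hence these queries are i.i.d.~uniform on $G_0$ for every demand sequence, and privacy is perfect.

By \eqref{saving} and (iii),
\begin{align}
\underline c\ge\frac{\sqrt p}{N-1}\Big(\frac{\sqrt{\ln(k+1)}}{2\,N!}-2\Big),
\end{align}
which implies \eqref{lowerperfect}.

\subsection{The Sharp Coefficient Under Small Leakage}

We now use all $M$ cached indices and all $N$ databases at once. Fix $\eta\in(0,1)$, let $K$ be large, and redefine $b=\lfloor K/\ln^2K\rfloor$.

\begin{enumerate}
\item \textit{Candidate sets.} Regard the cache as $M$ slots, with a public list of the $m_n$ slots filled by database $n$. Generate uniformly random disjoint $b$-sets $C_1,\dots,C_M\subseteq[K]$, and let slot $i$ hold an independent uniform element $J_i$ of $C_i$. This gives the cache its required law, so the user can sample the slot order and the sets given its cache. It announces the sets.

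\item \textit{Blocks.} For a database $n$ with $h_n>0$, its $h_n$ unknown slots take turns being active, one per round. The block of an inactive unknown slot $i$ is $C_i$. The block of the active slot is the rest of $[K]\setminus\HH_n$. Each block contains exactly one cached index.

Let $\mathcal Z_{n,t}$ consist of the vectors that vanish on $\HH_n$ and sum to zero on each block. If $h_n=0$, there are no blocks. Database $n$ knows $\mathcal Z_{n,t}$, and restriction to $U=[K]\setminus\HH$ is a bijection from $\mathcal Z_{n,t}$ to $\Z_N^U$.

\item \textit{Parameters.} Set
\begin{align}
\gamma_n=\sqrt{\frac{2(N-1)p\,h_n\ln b}{(1+\eta)^3r}},\qquad\delta=\frac{\sum_n\gamma_n}{N-1},\qquad\delta_n=\delta-\gamma_n.
\end{align}
Note that $\sum_n\delta_n=\delta$.

\item \textit{Miss rounds.} Choose $x\in\Z_N^{U\setminus\{\theta_t\}}$ and a bijection $n\mapsto a_n$ from $[N]$ to $\Z_N$. Send database $n$ the element of $\mathcal Z_{n,t}$ that restricts to $x+a_ne_{\theta_t}$.

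Let $P$ be the uniform law of $(x,a)$. The disjoint events $\mathcal E_n=\{x=0,\,a_n=0\}$ each have $P$-probability $p$. The user draws $(x,a)$, independently in each round, from
\begin{align}
(1-\delta)P+\sum_n\delta_nP(\,\cdot\,|\mathcal E_n).
\end{align}
Some $\delta_n$ may be negative, but this is a probability law for large $r$.

\item \textit{Hit rounds.} Send each database $n$ an independent sample from
\begin{align}\label{mu}
\mu_{n,t}=(1-\delta)\unif(\mathcal Z_{n,t})+\delta_n\unif(\{0\})+\gamma_n\unif(\mathcal Z_{n,t}\setminus\{0\}).
\end{align}
\end{enumerate}

In every round, the expected number of zero queries is $(1-\delta)Np+\delta$. By \eqref{saving}, the saving is
\begin{align}\label{sharpsaving}
\frac{r\delta(1-Np)}{N-1}=\frac{1-Np}{(1+\eta)^{3/2}}\sqrt{\frac{2rp\ln b}{(N-1)^3}}\,\sum_n\sqrt{h_n}.
\end{align}

\begin{lemma}[Leakage bound]\label{lem5}
For all $r$ large in terms of $N,M,K,\eta$, this scheme has total leakage $O(1/\ln K)$. The implied constant depends only on $M$ and $\eta$.
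\end{lemma}

The proof is a soft-covering argument in the form used by Hayashi \cite{Hayashi}. Negative correlation of likelihood ratios takes the place of independent codewords.

\begin{Proof}
Fix $n$ and a demand sequence. Condition on $\HH_n$ and the sets $C_i$, whose law does not depend on the demands. The reference law $\prod_t\mu_{n,t}$ does not depend on the demands either. It therefore suffices to bound the expected divergence of the query law from this reference. If $h_n=0$, then $\gamma_n=0$ and the two laws coincide. Assume $h_n>0$.

A round with $\theta_t\in\HH_n$ has law $\mu_{n,t}$. Assign every other round to the slot whose block contains $\theta_t$. Suppose that round $t$ is assigned to slot $i$ and that $J_i=j$. If $j=\theta_t$, the query has law $\mu_{n,t}$. Otherwise, its law is \eqref{mu} with the set $\mathcal Z_{n,t}\setminus\{0\}$ in the last term replaced by
\begin{align}
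E_j=\{a(e_{\theta_t}-e_j):a\ne0\}.
\end{align}
The unknown indices $J_i$ are independent, so the divergence is a sum of terms $\mathcal D_i$, one for each unknown slot.

Let $\Lambda_t^j$ be the likelihood ratio with respect to $\mu_{n,t}$ when $J_i=j$. It equals $1$ if $j=\theta_t$. The law $\mu_{n,t}$ gives each nonzero vector the same mass $p'=p+O(r^{-1/2})$, and the sets $E_j$ are disjoint. Hence, for $j,j'\ne\theta_t$,
\begin{align}\label{cov}
\E_\mu[\Lambda_t^j\Lambda_t^{j'}]=1+\frac{\gamma_n^2}{p'}\Big(\frac{\mathbf 1\{j=j'\}}{N-1}-\frac1{N^k-1}\Big).
\end{align}
Let slot $i$ have $r_i$ rounds, put $y_i=h_nr_i/r$, and let $\Lambda^j$ be the product of $\Lambda_t^j$ over these rounds. By \eqref{cov}, $\E_\mu[\Lambda^j\Lambda^{j'}]\le1$ for $j\ne j'$.

Since $|\Lambda_t^j-1|=O(r^{-1/2})$, a Taylor expansion and \eqref{cov} give
\begin{align}
\E_\mu(\Lambda_t^j)^{1+\eta}\le1+\frac{\eta\,h_n\ln b}{(1+\eta)^2r}+O(r^{-3/2}).
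\end{align}
So $\E_\mu(\Lambda^j)^{1+\eta}\le2b^{\eta y_i/(1+\eta)^2}$ for large $r$, uniformly over the demands and the sets.

We now take expectations under the true law of $J_i$ and the queries. Jensen's inequality and $(u+v)^\eta\le u^\eta+v^\eta$ give
\begin{align}
\mathcal D_i=\E\ln\Big(\frac1b\sum_{j\in C_i}\Lambda^j\Big)
&\le\frac1\eta\ln\bigg(\E\Big(\frac{\Lambda^{J_i}}b\Big)^\eta+\Big(\E\,\frac1b\sum_{j\ne J_i}\Lambda^j\Big)^\eta\bigg)\notag\\
&\le\frac1\eta\ln\Big(2b^{-\eta+\eta y_i/(1+\eta)^2}+1\Big).
\end{align}
If $y_i\le1+\eta$, this is at most $\frac2\eta b^{-\eta^2/(1+\eta)}$. In every case $y_i\le M$, so it is at most $M\ln b+\frac{\ln3}\eta$.

Finally, $r_i\le r/h_n+1+|\{t:\theta_t\in C_i\}|$, and the last term has mean $rb/K$ over the choice of $C_i$. For large $r$, Markov's inequality gives $\Pr(y_i>1+\eta)\le2Mb/(\eta K)$. Therefore
\begin{align}
\E\,\mathcal D_i\le\frac2\eta b^{-\eta^2/(1+\eta)}+\frac{2Mb}{\eta K}\Big(M\ln b+\frac{\ln3}\eta\Big)=O\Big(\frac1{\ln K}\Big).
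\end{align}
Summing over at most $M$ slots completes the proof.
\end{Proof}

For any fixed $\epsilon>0$, the scheme thus satisfies \eqref{privacy} for all large $K$ and then all large $r$. Since $\ln b\sim\ln K$, $Np\to0$ and $\eta$ is arbitrary, \eqref{sharpsaving} proves \eqref{lowersharp}. This completes the proof of Theorem~\ref{thm2}.

\section{Conclusion}

We studied $r$ private retrievals with a fixed, partially known cache whose indices need not stay private. The optimal zero-error download is $rD_0-\Theta(\sqrt r)$. For fixed $N$ and $M$, the coefficient has order $\sqrt{N^{-K}\ln K}$, even under perfect privacy. With arbitrarily small fixed total leakage, we determined its asymptotics in $K$ for uniform and for external prefetching. In that regime, filling the cache from the queried databases forfeits the secrecy value of one $N$th of it.

We have not determined the sharp constant under perfect privacy. For unequal prefetching, the bounds \eqref{upper} and \eqref{lowersharp} differ. We also do not know whether $\underline c=\overline c$ for each fixed $K$.

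\end{document}
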